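# Learning the Repeat Rate from Samples with Artifacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson repeat channel replaces each of $n$ independent samples by a Poisson number of copies with mean $\eta$. Support estimation under this channel takes $n$ and $\eta$ as inputs. We ask how accurately they can be recovered from the output histogram when neither is known and the distribution is arbitrary, apart from having a constant expected missing mass. We determine the minimax mean squared error up to constant factors. For $\eta\in[a,b]$ it is $1/n$ if $a\ge\pi$, and $\log n\,(\log n/n)^{\omega(a)}$ if $a<\pi$. The exponent $\omega(a)<1$ is a harmonic measure determined by the generating function of the channel. For vanishing rates, consistent estimation is possible if and only if $\eta\log n\to\infty$. Thus the number of original samples can be read from slightly more than $n/\log n$ outputs, and not from fewer.

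## 1 Introduction

Estimates of the support of a distribution depend on the counts of rare symbols, which are distorted when records are lost or duplicated. Chien, Milenkovic and Nedich [1] model both effects by a Poisson repeat channel. Their motivation is viral sequencing, where some patients are tested several times and other results go unrecorded. Their estimator uses the sample size $n$ and the repeat rate $\eta$, and they remark, without analysis, that $\eta$ could be learned.

If $n$ is known, this is easy: divide the number of records by $n$. But an analyst who does not know how often patients were retested may not know the number of patients either. *Can the histogram alone reveal how many genuine samples lie behind it?*

A symbol seen twice may have been drawn twice, or drawn once and copied. Moreover, the output counts are mixed Poisson, just as clean counts are. Nevertheless, the answer is yes. For $\eta\in[a,b]$, the optimal relative mean squared error, for either $\eta$ or $n$, has order
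$$
\log n\left(\frac{\log n}{n}\right)^{\omega(a)}\quad\text{if }a<\pi,\qquad\qquad \frac1n\quad\text{if }a\ge\pi .
$$
For instance, $0.632\le\omega(0.5)\le0.667$. The threshold $\pi$ is the rate at which the generating function $e^{\eta(z-1)}$ stops being injective on the closed unit disc. From that rate on, the loss of injectivity gives a simple estimating equation. Below it, a wrong value of $\eta$ shows itself through a branch point outside the observable region, and $\omega$ measures the cost of reaching that point.

**Prior work.** We know of no earlier rate for this problem. For a uniform distribution, the Poissonized counts follow the parametric Neyman Type A law [2]. Work on repetition channels such as [3] keeps the order of the outputs. Hutter [4] tests shuffled data for independence, with duplication as a motivating alternative. Bansal [5] separates technical from natural duplicates using heterozygous sites as side information. The analogous problem of an unknown noise level in deconvolution has logarithmic rates [6].

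The closest methods concern known channels. Wu and Yang found the sample complexity of support estimation [7], and exploited integer multiplicities in an urn of known size [8]. Polyanskiy, Suresh and Wu [9] and Polyanskiy and Wu [10] used complex analysis to find transitions between parametric and slower rates for linear functionals, up to logarithmic factors. We owe the analytic viewpoint to them. Here the channel itself is unknown, so the model is not convex, and we also determine the logarithmic factors. Our pilot estimator uses the smoothing of Orlitsky, Suresh and Wu [11].

Section 2 sets up the problem and a class of estimators. Section 3 chooses their coefficients and states the main theorems. Section 4 evaluates the exponent. The proofs are in the Supplement.

## 2 Problem formulation and a class of sign-change estimators

Let $N=(N_1,N_2,\dots)$ be the histogram of $n$ independent samples from $P=(p_1,p_2,\dots)$. Given $N$, the outputs $N_i'\sim\mathrm{Poi}(\eta N_i)$ are independent. Only $N'$ is observed. Put $n'=\sum_iN_i'\sim\mathrm{Poi}(\eta n)$ and $h_j=\#\{i:N_i'=j\}$.

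Some rare symbols are needed, since for a point mass the data depend only on $\eta n$. Fix $\mu\in(0,1)$ and let
$$
\mathcal P_n=\Big\{P:\sum_ip_ie^{-np_i}\ge\mu\Big\}.
$$
The sum is the expected missing mass of a Poissonized clean sample. For $0<a<b$, define
$$
R^*(m;a,b)=\inf_{\hat\eta}\ \sup_{m\le n\le2m}\ \sup_{\eta\in[a,b],\,P\in\mathcal P_n}\mathbb E\Big(\frac{\hat\eta(N')}{\eta}-1\Big)^2 .
$$
As in [1], $D_k$ denotes the distributions whose nonzero masses are at least $1/k$. Throughout, $m$ is large. Unless stated otherwise, $a,b,\mu$ are fixed and the positive constants $c,C$ may depend on them.

**The generating function.** For a statistic $Z=\sum_ig(N_i')$ with $g(0)=0$, let $\bar Z$ be its mean in the Poissonized model, where the $N_i\sim\mathrm{Poi}(\lambda_i)$ are independent and $\lambda_i=np_i$. In that model, for $|z|\le1$,
$$
\sum_i\mathbb E\,(1-z^{N_i'})=nF(s_\eta(z)),\qquad s_\eta(z)=1-e^{\eta(z-1)},\qquad F(s)=\frac1n\sum_i(1-e^{-\lambda_is}).\tag{1}
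$$
The function $F$ is holomorphic in the right half-plane, and
$$
|F'|\le1\ \text{ for }\Re s\ge0,\qquad |F''|\le1\ \text{ for }\Re s\ge1,\qquad F'(1)\ge\mu.\tag{2}
$$
For $\eta<\pi$, changing the rate amounts to a composition:
$$
s_{\rho\eta}=\phi_\rho\circ s_\eta,\qquad \phi_\rho(s)=1-(1-s)^\rho .\tag{3}
$$
We use the principal branch, cut along $[1,\infty)$.

**The exponent.** For $\eta<\pi$, the map $s_\eta$ is injective on $|z|<\pi/\eta$. Hence $K_\eta=s_\eta(\{|z|\le1\})$ is bounded by an analytic Jordan curve. It lies in $|1-s|\le1$, meets the imaginary axis only at $0$, and misses $[1,\infty)$.

Let $U$ be the bounded harmonic function on $\Omega=\{\Re s>0\}\setminus K_\eta$ that equals $1$ on $\partial K_\eta\setminus\{0\}$ and $0$ on $i\mathbb R\setminus\{0\}$. Define
$$
\omega(\eta)=U(1)\in(0,1).
$$
This is the probability that Brownian motion started at $1$ hits $K_\eta$ before the imaginary axis.

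**The estimators.** Take a pilot estimate $\tilde\eta\in[a,b]$, a width $\delta$, a mesh $r$, and real statistics $Z(\theta)=\sum_ig_\theta(N_i')$ for $\theta\in[a,b]$. With $I=[\tilde\eta-\delta,\tilde\eta+\delta]\cap[a,b]$, set
$$
\hat\eta=\min\{\theta\in I\cap(a+r\mathbb Z):Z(\theta)\ge0\},\qquad \hat n=n'/\hat\eta.\tag{4}
$$
If the set is empty, take $\hat\eta=\max I$. We want $Z(\theta)$ to have the sign of $\theta-\eta$.

## 3 Estimator analysis

The first lemma lets us compute means in the Poissonized model while keeping $n$ fixed. The second supplies the pilot.

**Lemma 3.1.** If $P\in\mathcal P_n$ and $|g(j)|\le\sigma\sqrt{\min(j,n)}$, then $\mathbb E(Z-\bar Z)^4\le C\sigma^4n^2$. The constant depends only on $\mu$ and an upper bound for $\eta$.

**Lemma 3.2.** Let $a,b$ depend on $m$, with $b$ and $b/a$ bounded and $a\log m\to\infty$. For every fixed $\delta_0>0$, there is an estimator $\tilde\eta\in[a,b]$ such that $\mathbb P(|\tilde\eta-\eta|>\delta_0a)\le m^{-2+o(1)}$, uniformly over the class defining $R^*$.

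In the rest of this section, write $\eta/\theta=\rho=1+t$.

**Rates at least $\pi$.** For $a\ge\pi$, take $r=m^{-1/2}$ and $g_\theta(j)=\Im\,(i\pi/\theta)^j$, so that
$$
Z(\theta)=h_1\frac\pi\theta-h_3\Big(\frac\pi\theta\Big)^3+h_5\Big(\frac\pi\theta\Big)^5-\cdots .
$$
The coefficients are bounded by $1$. By (1), $\bar Z(\theta)=-n\Im F(1+e^{-\eta}e^{i\pi t})$, which vanishes at $\theta=\eta$ for every $P$. For $1\le x\le2$, Jensen's inequality gives $F'(x)\ge\mu^2$, and (2) gives $\Im F(x+iy)=yF'(x)+O(y^2)$. Hence, for some $t_0>0$,
$$
\operatorname{sgn}(\theta-\eta)\,\bar Z(\theta)/n\ge c|t|\qquad(|t|\le t_0).\tag{5}
$$

**Rates below $\pi$.** For $a<\pi$, we test for the branch point in (3). Let $K=K_a$ and $\omega=\omega(a)$, with the corresponding $\Omega$ and $U$. Let $W$ be the conformal map of $\Omega$ onto $\{0<\Re\zeta<1\}$ that has real part $U$ and is real on the real axis. Its boundary phases are
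$$
\varphi_0(y)=\Im W(iy)\quad(y\ne0),\qquad \varphi_1(y)=\Im W(s_a(e^{iy}))\quad(0<y<2\pi).
$$
Section 6 shows that $\varphi_0''$ and $\varphi_1''$ have finitely many zeros. Let $Q$ be a real polynomial that vanishes exactly at the corresponding points of $\partial\Omega$, with the same multiplicities, and has $Q(1)>0$. Put
$$
T=\tfrac12\log\frac m{\log m},\qquad r=T^{1/2}e^{-T\omega},\qquad A(s)=\frac{e^{1/s^2}Q(s)}{(1+s)^{\deg Q+3}},\qquad \kappa=Ae^{TW},
$$
and define
$$
g_\theta(j)=\frac1{2\pi i}\oint_{|z|=1}\kappa(s_a(z))\,d\big(1-z_\theta^{\,j}\big),\qquad z_\theta=1-\frac a\theta(1-z).\tag{6}
$$
These coefficients are real by conjugation symmetry. The factor $Q$ suppresses degenerate stationary points, which would otherwise cost a power of $\log m$ in our bounds.

**Lemma 3.3.** We have $|g_\theta(j)|\le Ce^T\min(\sqrt j,T)$. Moreover, there is $t_0\in(0,1/4]$ such that, for $|t|\le t_0$,
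$$
\operatorname{sgn}(\theta-\eta)\,\bar Z(\theta)/n\ \ge\ c|t|e^{T\omega}T^{-1-t}-CT^{-1/2}.\tag{7}
$$

The last term in (7) is the bias. By Lemma 3.1, the noise in $Z(\theta)/n$ is $O(e^T/\sqrt n)$, and our choice of $T$ balances the two. No estimator improves on the resulting rate.

**Theorem 3.4.** For fixed $0<a<b$ and $\mu\in(0,1)$,
$$
R^*(m;a,b)\asymp
\begin{cases}
\log m\,\big(\frac{\log m}{m}\big)^{\omega(a)},& a<\pi,\\[2pt]
1/m,& a\ge\pi.
\end{cases}
$$
The same rates hold for estimating $n$ under the loss $(\hat n/n-1)^2$. They are attained by (4), and can be attained without knowing $m$. The lower bounds persist when $P$ is restricted to $D_k$ for a suitable $k\asymp m$.

Since $b$ may be arbitrarily close to $a$, the theorem describes the difficulty near each rate. The next result treats channels that delete almost every sample.

**Theorem 3.5.** Let $a_m\to0$. Then $R^*(m;a_m,2a_m)\to0$ if and only if $a_m\log m\to\infty$. The same holds for estimating $n$.

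*Remark 3.1.* The form of the repeat law matters. For geometric repeats on $\{0,1,\dots\}$, the analogue of (3) is $\phi_\rho(s)=\rho s/(1+(\rho-1)s)$. When $\rho>1$, the function $e^{-\lambda\phi_\rho}$ is the Laplace transform of a compound Poisson law. A count at rate $\rho\eta$ then has exactly the law of a count at rate $\eta$ with a random intensity. So the mixture law does not identify a geometric repeat rate.

## 4 Evaluating the exponent

**Proposition 4.1.** The function $\omega$ is nondecreasing on $(0,\pi)$, and
$$
1-e^{-2\eta}\le\omega(\eta)\le\frac{2\eta}{1+\eta}.
$$
For $5/2\le\eta<\pi$, we also have $0<1-\omega(\eta)\le4e^{-1/\sqrt{\pi-\eta}}$.

This gives the following bounds. The last three columns are the rates used in [1].

| $\eta$ | 0.1 | 0.25 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|---|
| $\omega(\eta)$ | [0.181, 0.182] | [0.393, 0.400] | [0.632, 0.667] | [0.864, 1) | [0.950, 1) |

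The exponent approaches $1$ faster than any power of $\pi-\eta$, so the loss in the exponent is substantial only when deletions are common. These statements are asymptotic. We have not optimized the constants or run simulations.

# Supplement

## 5 Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** In the Poissonized model, $\sum_i\mathbb Eg(N_i')^2\le\sigma^2\eta n$ and $\sum_i\mathbb Eg(N_i')^4\le\sigma^4\eta n^2$. By independence, the centered sum over any set of symbols has fourth moment at most $C\sigma^4n^2$.

Suppose the set has mass $q<1$. The fixed-$n$ law of its counts has density
$$
\frac{\mathbb P(\mathrm{Poi}(n(1-q))=n-j)}{\mathbb P(\mathrm{Poi}(n)=n)}\le\frac C{\sqrt{1-q}}
$$
with respect to the Poissonized law, where $j$ is its total clean count. So the same moment bound, with the same centering, holds for fixed $n$ when $q\le1-\mu/2$.

If $p_i>1/2$, then $\mu\le1-p_i+e^{-n/2}$. Thus every atom is at most $1-\mu/2$. Take the first symbol at which the cumulative mass exceeds $1/2$. Split the alphabet into this symbol, the earlier ones and the later ones, and apply Minkowski's inequality. ∎

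**Proof of Lemma 3.2.** Let $\gamma=\eta/a$ and $\Pi=\sum_ip_i\delta_{\lambda_i}$. Fix an integer $x_0\ge\sup_m b$. For integers $x\ge x_0$, put
$$
\Psi_x(\gamma,\Pi)=\int\exp\big(-x\gamma-\lambda(1-e^{-x\gamma})\big)\,\Pi(d\lambda)=\mathbb Ee^{-x\gamma(1+N_0)},
$$
where $N_0$ is mixed Poisson with mixing law $\Pi$.

Consider all pairs in which $\gamma\in[1,\sup_m b/a]$ and $\Pi$ is a probability on $[0,\infty]$ with $\int e^{-\lambda}d\Pi\ge\mu$. This set is compact, and each $\Psi_x$ is continuous on it. By uniqueness in the Hausdorff moment problem, the $\Psi_x$ determine the law of $e^{-\gamma(1+N_0)}$ on $(0,1]$. Its largest support point is $e^{-\gamma}$. By compactness, there are $x_1$ and $\epsilon>0$ such that two pairs whose $\Psi_x$ agree within $2\epsilon$ for $x_0\le x\le x_1$ have $|\gamma-\gamma'|\le\delta_0$. It therefore suffices to estimate these finitely many numbers within $\epsilon$, and to return $a\gamma$ for a pair that fits the estimates within $\epsilon$. If no pair fits, return $a$.

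Following [11], let $L\sim\mathrm{Poi}(\tau)$ with $e^{-\tau}\le\epsilon/4$. Set $u=x/a\ge1$ and $c_j=(1-u)^j\,\mathbb P(L\ge j)$. The function $G(y)=\sum_j(-y)^j\,\mathbb P(L\ge j)/j!$ satisfies $G(0)=1$ and $G'+G=e^{-\tau}J_0(2\sqrt{\tau y})$, where $J_0$ is the Bessel function. Hence $|G(y)-e^{-y}|\le e^{-\tau}$ for $y\ge0$, and
$$
|\mathbb Ec_{\mathrm{Poi}(y)}-e^{-uy}|=|e^{-y}G((u-1)y)-e^{-uy}|\le e^{-\tau}.
$$
Take $g(0)=0$ and $g(j)=jc_{j-1}$. Applying the Poisson size-bias identity twice gives $|\bar Z/(\eta n)-\Psi_x|\le e^{-\tau}$. Also,
$$
|g(j)|\le(2u)^{j-1}\mathbb P(L\ge j-1)\le e^{2\tau u}=m^{o(1)}.
$$
Since $\eta n\ge m^{1-o(1)}$, Lemma 3.1 and the concentration of $n'$ give $\mathbb P(|Z/n'-\Psi_x|>\epsilon)\le m^{-2+o(1)}$. ∎

## 6 Proof of Lemma 3.3

### 6.1 The conformal map

Under $v=1/s$, the domain $\Omega$ becomes the region $\Omega^*$ between the imaginary axis and the image of $\Re p=1/2$ under
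$$
V(p)=\frac1{1-e^{-a/p}}=\frac pa+\frac12+\frac a{12p}+O(|p|^{-3}).
$$
On that curve, $\Re v=c_0+O(|v|^{-2})$ with $c_0=(1+a)/(2a)$. Map $\Omega^*$ conformally onto the strip, sending ends to ends and the axis to the axis. The real part of this map $\widetilde W$ is $U(1/v)$. By symmetry we may take it real on the real axis, and then $W(s)=\widetilde W(1/s)$. By Schwarz reflection, $\widetilde W$ extends across both boundary curves with nonzero derivative.

The bounded harmonic function $D=\Re\widetilde W-\Re v/c_0$ vanishes on the axis and is $O(|v|^{-2})$ on the curve. Comparison with $C\,\Re\frac1{1+v}$ gives $D=O((1+|v|)^{-2})$ on $\Omega^*$.

This bound persists a fixed distance beyond the boundary. Across the axis, $D$ is odd. Across $\Re p=1/2$, the function $\Re\widetilde W(V(p))-1$ is odd, and $\Re V(p)/c_0-1$ is odd up to $O(|p|^{-2})$. Interior estimates for harmonic functions now show that every derivative of $\widetilde W-v/c_0$ of positive order is $O((1+|v|)^{-2})$ on $\overline{\Omega^*}$. Consequently, as $s\to0$ in $\overline\Omega$,
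$$
W''(s)=\frac2{c_0s^3}+O(|s|^{-2}),\qquad W^{(l)}(s)=O_l(|s|^{-2l})\ \ (l\ge1),\qquad |e^{1/s^2}|\le Ce^{-1/|s|^2}.\tag{8}
$$

Since $\Re W$ is constant on each boundary curve, $|\varphi_0''|$ and $|\varphi_1''|$ have order $|s|^{-3}$ near $s=0$. At infinity, $W$ is holomorphic with a simple zero, so $|\varphi_0''(y)|\asymp|y|^{-3}$. Both phases are real analytic, so their second derivatives have finitely many zeros.

Because $\widetilde W'$ is bounded and $\Re(1/s)\ge1/2$ on $K\setminus\{0\}$, we can fix $R>2$ such that
$$
U(s)\le\omega/2\qquad\text{whenever }0\le\Re(1/s)\le1/R.\tag{9}
$$
On $[1,\infty)$, the map $W$ is real, has nonzero derivative and tends to $0$. Hence
$$
\omega-Cy\le W(1+y)\le\omega-cy\qquad(0\le y\le R-1).\tag{10}
$$

### 6.2 Coefficients and bias

On either boundary curve, $A$ is bounded, integrable and of bounded variation. By (8) and the choice of $Q$, it satisfies $|A|(1+|\varphi'|)\le C|\varphi''|$, where $\varphi$ is the corresponding phase. We claim that
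$$
\Big|\int A\,e^{i(T\varphi(y)-\lambda y)}dy\Big|\le C(T+|\lambda|)^{-1/2}\qquad(\lambda\in\mathbb R).\tag{11}
$$
Damping by the second derivative is a standard device; compare [13].

Put $S=(T+|\lambda|)^{1/2}\ge2$, and consider one of the finitely many intervals on which $\varphi'$ is monotone. Where $|T\varphi'-\lambda|\le S$, we have $1+|\varphi'|\ge S^2/(2T)$, and $|\varphi''|$ has integral at most $2S/T$. This part contributes $O(1/S)$. On the at most two remaining intervals, the phase has a monotone derivative of modulus at least $S$. Van der Corput's first derivative test [12, Ch. VIII] bounds their contribution by $C(\|A\|_\infty+\|A'\|_1)/S$. This proves (11).

By (6),
$$
g_a(j)=-\frac{je^T}{2\pi}\int_0^{2\pi}A(s_a(e^{iy}))\,e^{iT\varphi_1(y)+ijy}\,dy.
$$
Thus (11) gives $|g_a(j)|\le Ce^T\sqrt j$, and one integration by parts gives $|g_a(j)|\le CTe^T$. Since $z_\theta^j$ is the generating function of $\mathrm{Bin}(j,a/\theta)$, we have $g_\theta(j)=\mathbb Eg_a(\mathrm{Bin}(j,a/\theta))$. Both bounds pass to $g_\theta$.

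Next, $s_\eta(z_\theta)=\phi_\rho(s_a(z))$, so (1) gives $\bar Z(\theta)=nM(\rho)$, where
$$
M(\rho)=\frac1{2\pi i}\oint_{\partial K}\kappa\,(F\circ\phi_\rho)'\,ds.
$$
For $\rho=1$, move the contour to the imaginary axis. This is allowed because $\kappa$ vanishes rapidly at $0$ and is $O(|s|^{-3})$ at infinity. Since $F'(iy)=\sum_ip_ie^{-i\lambda_iy}$, (11) yields
$$
|M(1)|\le CT^{-1/2}.\tag{12}
$$

### 6.3 The contribution of the branch cut

For $|s|\le R$ and $|t|\le1/4$, differentiation in $\rho$ gives $\phi_\rho(s)=\rho s+O(|t||s|^2)$. On the disc $\mathcal D$ with diameter $[0,R]$, we have $\Re s\ge|s|^2/R$. So for small $t_0$ and $|t|\le t_0$, we have $\Re\phi_\rho\ge0$ on the slit disc. There $f=F\circ\phi_\rho-F$ is holomorphic and $|f|\le C|t|$.

In $M(\rho)-M(1)=\frac1{2\pi i}\oint_{\partial K}\kappa f'\,ds$, move the contour to the boundary of $\mathcal D\setminus[1,R]$. The singularity of $f'$ at $1$ is $O(|1-s|^{-1/4})$, so it causes no difficulty. By (9) and integration by parts, the circle contributes $O(|t|Te^{T\omega/2})$.

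At $s=1+y+i0$, we have $\phi_\rho=1+y^\rho e^{-i\pi t}$ and $\phi_\rho'=\rho y^te^{-i\pi t}$. By (2),
$$
|\Re F'(\phi_\rho)-F'(1)|\le y^\rho,\qquad |\Im F'(\phi_\rho)|\le y^\rho|\sin\pi t|.
$$
The slit therefore contributes
$$
\frac1\pi\int_1^R\kappa(x)\,\Im f'(x+i0)\,dx=-\frac{\rho\sin\pi t}\pi\int_0^{R-1}e^{TW(1+y)}y^t\big(A(1)F'(1)+O(y^{3/4})\big)dy.
$$
By (10), the last integral is at least $e^{T\omega}(cT^{-1-t}-CT^{-7/4-t})$. For large $T$, the slit dominates the circle and has the sign of $-t$, which is the sign of $\theta-\eta$. Together with (12), this proves (7). ∎

## 7 Proof of Theorem 3.4

### 7.1 The upper bounds

Take $\delta=at_0/2$. By Lemma 3.2, the event $|\tilde\eta-\eta|>\delta$ contributes $o(1/m)$ to the risk.

Call a grid point $\theta\in[a,b]$ with $|\theta-\eta|\le2\delta$ *wrong* if $\theta<\eta$ and $Z(\theta)\ge0$, or if $\theta>\eta$ and $Z(\theta)<0$. With $l=|\theta-\eta|/r$, we claim that
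$$
\mathbb P(\theta\text{ is wrong})\le C(1+l)^{-7/2}.\tag{13}
$$
For $a\ge\pi$, this follows from (5), Lemma 3.1 and Markov's inequality.

For $a<\pi$, we have $T^{|t|}\le C(1+l)^{1/8}$. Indeed, either $|t|\le1/\log T$, or else $l\ge T^2$ while $|t|\le1/4$. The right side of (7) is therefore at least $T^{-1/2}(cl^{7/8}-C)$. Lemma 3.1 gives $\|Z(\theta)-\bar Z(\theta)\|_4/n\le CT^{-1/2}$, and (13) follows.

Suppose the pilot succeeds, so that $\eta\in I$. If $\hat\eta<\eta$, then $\hat\eta$ is wrong. If $\hat\eta>\eta+r$, then the last grid point before $\hat\eta$ is wrong. Hence
$$
\mathbb E(\hat\eta-\eta)^2\le o(1/m)+Cr^2\sum_{l\ge0}(1+l)^{2-7/2}\le Cr^2.
$$
This is the claimed rate. It transfers to $\hat n$ because $\hat\eta\ge a$ and $\mathbb E(n'/n-\eta)^2=\eta/n$.

These arguments use only $n\asymp m$. If $m$ is unknown, replace it by the largest power of two not exceeding $n'$, returning $a$ when $n'$ is small. Outside an event of probability $O(1/n)$, this power takes at most three values, all of order $n$. Summing their risks proves the same bound.

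### 7.2 Imitating a change of rate

Write $\mathcal L$ for the Laplace transform. Put $\ell=(1-\mu)/8$ and $\nu_*(\lambda)=3\ell^3\lambda^{-4}\mathbf 1_{\lambda\ge\ell}$. For $R>2$, let
$$
\Gamma_0=\{iy:\tfrac14\le|y|\le R\}\cup\{|s|=R,\ \Re s\ge0\},\qquad \Gamma=\Gamma_0\cup[1,R].
$$
Let $\beta$ be a real function on $(0,\infty)$ with $\|\beta\|_*=\int(1+\lambda)^4|\beta|<\infty$. Suppose that $B=\mathcal L\beta$ has no zero on $\Gamma$. For $\rho=1+t$ with $0<t\le1/4$, and for $\lambda\ge\ell$, set
$$
I_0=t\int_{\Gamma_0}\frac{|dx|}{|B(x)|},\qquad I_1=t\int_1^R\frac{(x-1)\,dx}{|B(x)|},\qquad \beta^*(\lambda)=\int_0^\infty e^{-y}|\beta(\lambda-\ell+y)|\,dy .
$$
The following lemma trades a change of rate for a change of mixing density. It adapts Hermite's interpolation formula [14].

**Lemma 7.1.** Let $w\ge0$ be supported on $[\ell,\infty)$, with $\int(1+\lambda)w\le1$ and $M_5=1+\int\lambda^5w<\infty$. Put $\nu=\nu_*+w$. There are a real function $\xi$ on $[\ell,\infty)$ and a function $J$, holomorphic off $\Gamma$, such that
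$$
(\mathcal L\nu)\circ\phi_\rho-\mathcal L(\nu+\xi)=BJ\qquad\text{on }\{\Re s>0,\ |s|<R\}\setminus[1,R].\tag{14}
$$
They satisfy
$$
|\xi|\le C(tM_5+I_0\|\beta\|_*)\,\nu_*+CI_1\beta^*,\qquad |J(s)|\le\frac{C(I_0+I_1)}{\operatorname{dist}(s,\Gamma)}\quad(|s|\le R),
$$
where $C$ depends only on $\ell$ and $R$.

*Proof.* First, $\Re\phi_\rho\ge0$ on the slit half-plane. Let $\alpha=\arg(1-s)$. If $\rho|\alpha|\ge\pi/2$, then $\Re(1-s)^\rho\le0$. Otherwise $\Re(1-s)^\rho\le\cos(\rho\alpha)/\cos^\rho\alpha\le1$, by concavity of $\log\cos$.

So $f=(\mathcal L\nu)\circ\phi_\rho-\mathcal L\nu$ is holomorphic on the slit half-disc and continuous up to each side of its boundary. Since $\mathcal L\nu$ is Lipschitz, $|f|\le Ct$, and the jump of $f$ at $x\in[1,R]$ is at most $Ct(x-1)$ in modulus.

Fix a smooth even cutoff $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Apply Cauchy's formula with the kernel $e^{\ell(x-s)}/(x-s)$, and use $\chi$ to separate the part of the axis near $0$. This gives
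$$
f(s)=\int_\ell^\infty\xi_1(\lambda)e^{-\lambda s}d\lambda+\int_\Gamma\frac{e^{\ell(x-s)}}{x-s}\,d\sigma(x),\qquad \xi_1(\lambda)=\frac1{2\pi}\int\chi(y)f(iy)e^{i\lambda y}dy,
$$
where $|d\sigma|\le Ct|dx|$ on $\Gamma_0$ and $|d\sigma|\le Ct(x-1)\,dx$ on $[1,R]$.

We show that $|\xi_1|\le CtM_5\lambda^{-4}$. Write the part of $f(iy)$ coming from $w$ as the integral of its $\rho$-derivative. On the support of $\chi$, it and its first four derivatives are at most $CtM_5$. Four integrations by parts give the bound for this part.

For the other part, $\mathcal L\nu_*=\frac{\ell^3}2s^3\log s+E(s)$ with $E$ entire, as one checks by differentiating four times. On $|s|\le3/4$, we have $\phi_\rho(s)=se^{\psi(s)}$ with $\psi$ holomorphic and $O(t)$. Therefore
$$
(\mathcal L\nu_*)\circ\phi_\rho-\mathcal L\nu_*=(e^{3\psi}-1)\,\mathcal L\nu_*+E_t,
$$
with $E_t$ holomorphic and $O(t)$ on that disc. The contribution to $\xi_1$ is $t(k_1*\nu_*+k_2)$, with $k_1,k_2$ in a bounded set of Schwartz functions. This is $O(t\lambda^{-4})$.

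Now define
$$
J(s)=\int_\Gamma\frac{e^{\ell(x-s)}\,d\sigma(x)}{(x-s)B(x)},\qquad \xi_2(\lambda)=-\int_\Gamma\frac{e^{\ell x}}{B(x)}\int_0^\infty e^{-xy}\beta(\lambda-\ell+y)\,dy\,d\sigma(x).
$$
Fubini's theorem gives
$$
\frac{B(x)-B(s)}{x-s}=-\int_0^\infty\!\!\int_0^\infty e^{-\lambda s-xy}\beta(\lambda+y)\,dy\,d\lambda .
$$
Hence the integral over $\Gamma$ in the formula for $f$ equals $BJ+\mathcal L\xi_2$, and (14) holds with $\xi=\xi_1+\xi_2$. This function is real by symmetry. The slit contributes at most $CI_1\beta^*$ to $|\xi_2|$. The set $\Gamma_0$ contributes at most $CI_0\int_{\lambda-\ell}^\infty|\beta|\le CI_0\|\beta\|_*\lambda^{-4}$. The bound on $J$ is immediate. ∎

**The two hypotheses.** Suppose that, for a small constant $\epsilon_0=\epsilon_0(\mu)$,
$$
\int(1+\lambda)w\le\epsilon_0,\qquad \int\lambda^2w=o(m),\qquad |\xi|\le\epsilon_0\nu_*+w/2.\tag{15}
$$
Complete $\nu/4$ and $(\nu+\xi)/4$ to probability measures $\nu_0$ and $\nu_1$ by adding atoms at $0$. These atoms have mass at least $1/2$.

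Let $k=\lceil4m/\ell\rceil$. Under $H_j$, draw $\lambda_1,\dots,\lambda_k$ independently from $\nu_j$, and then draw independent $N_i\sim\mathrm{Poi}(\lambda_i)$. Use repeat rate $\rho a$ under $H_0$ and $a$ under $H_1$. Put $\Lambda=\sum_i\lambda_i$, $P=(\lambda_i/\Lambda)_i$ and $n=\sum_iN_i$. Given the $\lambda_i$ and $n$, the data follow the fixed-$n$ model exactly.

We have $\int\lambda\nu_*=3\ell/2$ and $\int\lambda e^{-2\lambda}\nu_*\ge(1-4\ell)\,3\ell/2$, where $1-4\ell>\mu$. By (15) and Chebyshev's inequality, under both hypotheses and with probability tending to one,
$$
n,\Lambda\in[m,2m],\qquad \sum_ip_ie^{-np_i}\ge\frac1\Lambda\sum_i\lambda_ie^{-2\lambda_i}\ge\mu.
$$
On this event, $P\in\mathcal P_n\cap D_k$.

The outputs are i.i.d. under each hypothesis, with laws $q^{(0)}$ and $q^{(1)}$. Let $\Delta_j=q_j^{(0)}-q_j^{(1)}$. For $a<\pi$, (3) and (14) give
$$
\sum_j\Delta_jz^j=\text{const}+\tfrac14(BJ)(s_a(z)),\qquad |z|<1.\tag{16}
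$$
If $\rho a\le b$ and the two product laws are within total variation $1/2$, Le Cam's method gives $R^*\ge ct^2$. If also $t\sqrt{am}\to\infty$, the same order of lower bound holds for $n$. Indeed, an estimator with relative risk $o(t^2)$ would give $n'/\hat n=\eta(1+o_{\mathbb P}(t))$, and hence a consistent test.

### 7.3 The lower bound for $a<\pi$

Keep $T,r,W,R$ from Sections 3 and 6. We take $B$ to be a Cauchy transform, in the manner of Faber polynomials [14]. Let
$$
H(s)=\frac{e^{1/s^2}e^{-TW(s)}}{(1+s)^2},\qquad \beta(\lambda)=\frac1{2\pi}\int H(iy)e^{i\lambda y}dy\quad(\lambda>0).
$$
The function $\beta$ is real. By (8) and Plancherel's theorem, $\|\lambda^l\beta\|_2\le C_lT^l$ for each integer $l\ge0$. Cauchy–Schwarz with the weight $1+\lambda/T$ gives
$$
\int\lambda^l\beta^*\le\int(1+\lambda)^l|\beta|\le C_lT^{l+1/2}.\tag{17}
$$
For $\Re s>0$ and $s\notin\partial K$, Cauchy's formula on $\Omega$ gives
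$$
B(s)=\frac1{2\pi}\int\frac{H(iy)}{s-iy}dy=H(s)\mathbf 1_\Omega(s)+\frac1{2\pi i}\oint_{\partial K}\frac{H(x)}{x-s}dx.\tag{18}
$$
By continuity, on $\Gamma$ we obtain $|B|\ge ce^{-TU}-Ce^{-T}\ge c'e^{-TU}$, since $U\le\omega<1$ there.

Let $\epsilon>0$ be a small constant, and choose
$$
t=\epsilon^2r,\qquad w(\lambda)=\epsilon\Big(T^{-3/2}\beta^*(\lambda)+T^{-2}(1+\lambda/T)^{-7}\Big)\mathbf 1_{\lambda\ge\ell}.
$$
The constants below do not depend on $\epsilon$. By (9) and (10),
$$
I_0\le CT^{1/2}e^{-T\omega/2},\qquad I_1\le Cte^{T\omega}T^{-2}=C\epsilon^2T^{-3/2}.
$$
By (17), $\int(1+\lambda)w\le C\epsilon$, $\int\lambda^2w\le CT$, $M_5\le CT^4$ and $\|\beta\|_*\le CT^{9/2}$. Lemma 7.1 gives $|\xi|\le o(1)\nu_*+C\epsilon w$. Thus (15) holds for small $\epsilon$ and large $m$.

**The differences $\Delta_j$.** Substitute $s=s_a(z)$ and $x=s_a(\zeta)$ in (18). By injectivity, the kernel
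$$
\frac{s_a'(\zeta)}{s_a(\zeta)-s_a(z)}-\frac1{\zeta-z}
$$
is holomorphic for $|z|,|\zeta|<\pi/a$. So the $j$th Taylor coefficient $B_j$ of $B\circ s_a$ is the $j$th Fourier coefficient of $H(s_a(e^{iy}))$, plus $O(e^{-T-cj})$. By (8), this periodic function is smooth, and its $l$th derivative is $O_l(T^le^{-T})$. Parseval's identity gives $\sum_j(1+j/T)^8|B_j|^2\le Ce^{-2T}$.

Since $\Gamma$ misses $K$, the function $J\circ s_a$ is $O(\epsilon^2T^{-3/2})$ on a fixed disc of radius greater than one. Its coefficients are therefore $O(\epsilon^2T^{-3/2}e^{-cj})$. The weight $(1+j/T)^4$ is submultiplicative, so (16) and Young's inequality yield
$$
\sum_{j\ge1}(1+j/T)^8\Delta_j^2\le C\epsilon^4T^{-3}e^{-2T}.\tag{19}
$$

**The probabilities $q_j^{(1)}$.** We have $\nu_1\ge w/8$. The density $e^{-\lambda}\lambda^l/l!$ gives mass at least $e^{-1}-\frac14$ to $[1,4(l+1)]$. Hence, under $H_1$,
$$
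\mathbb P(N_i=l)\ge c\epsilon T^{-2}(1+l/T)^{-7}.
$$
For $j\ge1$, at least $c\sqrt j$ integers $l$ satisfy $j\le al\le j+\pi\sqrt j$. Each of them has $\mathbb P(\mathrm{Poi}(al)=j)\ge c/\sqrt j$. Thus
$$
q_j^{(1)}\ge c\epsilon T^{-2}(1+j/T)^{-7}.\tag{20}
$$

Finally, $q_0^{(1)}\ge1/2$, and Cauchy–Schwarz gives $\Delta_0^2=(\sum_{j\ge1}\Delta_j)^2\le\sum_{j\ge1}\Delta_j^2/q_j^{(1)}$. By (19) and (20),
$$
\chi^2(q^{(0)}\|q^{(1)})\le C\epsilon^3e^{-2T}/T\le C\epsilon^3/m .
$$
Since $k\le Cm$, the product laws are within total variation $1/2$ when $\epsilon$ is small. Both risks are therefore at least a constant times $t^2\asymp\log m\,(\log m/m)^\omega$.

### 7.4 The lower bound for $a\ge\pi$

Let $P$ be uniform on $k=\lceil4m/\ell\rceil$ symbols, so that $P\in\mathcal P_n\cap D_k$ for $n\le2m$. For $n=m$, the rates $a$ and $a+m^{-1/2}$ give laws with bounded Kullback–Leibler divergence, even if every repeat count is revealed. This gives $R^*\ge c/m$.

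For estimating $n$, fix $\eta=a$. Given the number of undeleted samples, the law of the output does not depend on $n$. That number is $\mathrm{Bin}(n,1-e^{-a})$. By the local limit theorem, its laws for $n=m$ and $n=m+\lfloor\sqrt m\rfloor$ have total variation bounded away from one. The relative risk is again at least $c/m$. ∎

## 8 Proof of Theorem 3.5

Sufficiency follows from Lemma 3.2, since the relative loss is bounded and $\delta_0$ is arbitrary. For $n$, use $n'/\tilde\eta$ and the fact that $a_mm\to\infty$.

For necessity, suppose that $a_m\log m\le C_0$ along a subsequence. Constants below may depend on $C_0$ and $\mu$, but not on $a_m$. Take $R=3$, $w=0$ and
$$
B(s)=e^{-4C_0/s}s^{12}(1+s)^{-14}.
$$
This function has no zero on $\Gamma$ and lies in the Hardy space $H^2$ of the half-plane. Its boundary values have five derivatives in $L^2$. By the Paley–Wiener theorem, $B=\mathcal L\beta$ for a real $\beta$ with $\|\beta\|_*<\infty$. Then $\beta^*\le C\nu_*$, and Lemma 7.1 gives $|\xi|\le Ct\nu_*$. So (15) holds for some fixed $t>0$.

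For large $m$, the set $K_{a_m}$ lies in $|s|\le1/8$, where $J$ and $J'$ are bounded. By (21) below, $\Re(1/s)\ge1/(2a_m)$ on $K_{a_m}\setminus\{0\}$. Hence $|B|+|B'|\le Ce^{-2C_0/a_m}\le Cm^{-2}$ there. Differentiating (16) and applying Parseval's identity gives
$$
\sum_{j\ge1}|\Delta_j|\le C\Big(\sum_{j\ge1}j^2\Delta_j^2\Big)^{1/2}\le Cm^{-2}.
$$
The total variation between the product laws is therefore $O(1/m)$. Both risks stay above $ct^2$ along the subsequence. ∎

## 9 Proof of Proposition 4.1

Write $s=1-e^{-x}$. Then $K_\eta$ is the image of the disc $|x-\eta|\le\eta$, whose nonzero points are those with $\Re(1/x)\ge1/(2\eta)$. These discs increase with $\eta$, which proves monotonicity.

The partial fraction expansion gives, on $K_\eta\setminus\{0\}$,
$$
\Re\frac1s=\frac12+\sum_{j\in\mathbb Z}\Re\frac1{x+2\pi ij}\ge\frac{1+\eta}{2\eta}.\tag{21}
$$
By the maximum principle, $U\le\frac{2\eta}{1+\eta}\Re(1/s)$. Taking $s=1$ proves the upper bound.

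For the lower bound, let $d=1-e^{-2\eta}$. For $|s|<1$ and $x=-\log(1-s)$,
$$
\frac sx=\int_0^1(1-s)^u\,du=1-\sum_{j\ge1}c_js^j,\qquad c_j>0.
$$
If $\Re(1/s)\ge1/d$, then $|s|\le d$, and so $\Re(1/x)\ge1/d-\sum_jc_jd^{j-1}=1/(2\eta)$. Thus $s\in K_\eta$. It follows that $d\,\Re(1/s)\le1$ on $\Omega$, and the maximum principle gives $U(1)\ge d$.

For the last bound, put $\epsilon=\pi-\eta$ and $l=\sqrt{2\eta\epsilon-\epsilon^2}$. Extend $1-U$ by zero on $K_\eta$, which makes it subharmonic. Consider the rectangle $x=\eta+i\pi+u+iv$ with $|u|\le l$ and $|v|\le2\epsilon$. Its horizontal sides map into $K_\eta$, so throughout the rectangle
$$
1-U\le\frac{2\cos\frac{\pi v}{6\epsilon}\,\cosh\frac{\pi u}{6\epsilon}}{\cosh\frac{\pi l}{6\epsilon}}.
$$
The segment $u=0$ covers the part of the circle $|1-s|=e^{-\eta}$ that lies outside $K_\eta$. Hence $1-U\le4e^{-\pi l/(6\epsilon)}$ on this circle, and therefore at its center $s=1$. For $\eta\ge5/2$, we have $\pi l/(6\epsilon)\ge\epsilon^{-1/2}$. ∎
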